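# Cooperative Online Learning under Adversarial Activations on Unknown Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning on a network where an adversary decides which agents act, only active agents can transmit, and no agent knows the topology. Previous guarantees for adversarial activations require a clique cover of the network and scale with its size. We show that, if active agents forward what they have learned, an upper bound $\alpha$ on the independence number is the only information about the network they need. With one activation per step and feedback graph $F$, our algorithm has regret $(\alpha\log T)^{O(\log 2\alpha)}\sqrt{\alpha(F)T}$, up to logarithmic factors in the number of actions and whatever the number of agents. For bounded $\alpha$ this is minimax optimal up to logarithmic factors. With simultaneous activations, the bound involves the strong product of the network and the feedback graph. We also show that the rate $\sqrt{\alpha n}$ of stochastic activations cannot be attained: even on a known network, $n$ adversarial activations can force regret $\Omega(\alpha\sqrt n)$.

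## 1 Introduction

In cooperative online learning, agents placed on the vertices of a network $N$ face a common sequence of losses. At each step some of them are active. An active agent chooses an action, pays its loss, and tells its neighbors what it observed. A feedback graph $F$ on the actions specifies the observations, with expert and bandit feedback as the two extremes.

When activations are stochastic, independence numbers control the regret. Cesa-Bianchi, Cesari and Monteleoni (2020) prove a bound of order $\sqrt{\alpha(N)T}$ under full information. Cesa-Bianchi, Cesari and Della Vecchia (2024) handle every feedback graph. Their key observation is that the variance of loss estimates pooled among neighbors is bounded through the independence number of the strong product $N\boxtimes F$. Neither result needs the global topology.

Much less is known for adversarial activations. Cesa-Bianchi et al. (2020) show that agents which treat all received losses alike can suffer linear regret. They obtain regret $\sqrt{\bar\chi(N)T}$ when the agents are given a partition of the network into $\bar\chi(N)$ cliques, and they conclude that knowing the graph is crucial. The number $\bar\chi(N)$ can be arbitrarily large even if $\alpha(N)=2$. This leaves two questions. Can agents learn under adversarial activations without knowing the network? Does the independence number alone control their regret?

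In this work we answer both questions positively, provided that a message may include records its sender received earlier. As in the model of Cesa-Bianchi et al. (2020), inactive agents never transmit. Information may therefore be delayed for arbitrarily long, or never arrive.

More precisely, if at most $Q$ agents are active at each step, our algorithm QUORUM satisfies, up to logarithmic factors in the number of actions,

$$
R_T\le \big(\alpha(N)\log (QT)\big)^{O(\log 2\alpha(N))}\sqrt{Q\big(\alpha(N\boxtimes F)+Q\big)T}. \tag{1}
$$

The square root is the bound of Cesa-Bianchi et al. (2024) for stochastic activations and communication radius one. When $Q=1$, it can be replaced by $\sqrt{\alpha(F)T}$, which is already necessary for a single agent (Alon et al., 2017).

The minimax regret with one activation per step is thus $\widetilde\Theta(\sqrt{\alpha(F)T})$, uniformly over all networks of bounded independence number. The bound also helps beyond this class. Take a uniformly random network on $m$ agents, with $T$ polynomial in $m$. The leading factor in (1) is $m^{o(1)}$, whereas $\sqrt{\bar\chi(N)}=m^{1/2-o(1)}$.

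| Activations | Feedback | Global knowledge of $N$ | Regret | Reference |
|---|---|---|---|---|
| stochastic | experts | none | $\sqrt{\alpha(N)T}$ | Cesa-Bianchi et al. (2020) |
| stochastic | any $F$ | none | $\sqrt{\alpha(N\boxtimes F)T}$ | Cesa-Bianchi et al. (2024) |
| adversarial | experts | a clique cover | $\sqrt{\bar\chi(N)T}$ | Cesa-Bianchi et al. (2020) |
| adversarial | any $F$ | $\alpha\ge\alpha(N)$ | $(\alpha\log T)^{O(\log 2\alpha)}\sqrt{\alpha(F)T}$ | this work, with forwarding |

*Table 1: Upper bounds for $Q=1$, omitting logarithmic factors in the number of actions.*

Adversarial activations do have a price. Theorem 2 shows that the worst-case regret grows at least linearly in $\alpha(N)$. We do not determine the exact dependence, which lies between linear and quasi-polynomial.

Our main technical contribution is Lemma 1, a betting strategy for an unknown partial order of bounded width. The difficulty is that mutually unaware agents may all stake the same past winnings. We control this using antichains larger than half the width, any two of which must be causally related. Theorem 1 turns the strategy into a learning algorithm and bounds the variance of its estimates through the strong product.

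## 2 Further related work

**Delays and temporal feedback.** Cesa-Bianchi, Gentile and Mansour (2019) study cooperative bandits in which all agents are always active. Hsieh et al. (2022) allow arbitrary activations, with bounds that depend on the amount of unavailable feedback. Such bounds become linear when two non-adjacent agents alternate. Gatmiry and Schneider (2024) study experts when a *known* graph specifies which past rounds each round can see, and they obtain optimal rates for transitive graphs. In our setting this graph is transitive, but each round knows only its own past. If the whole graph were known, Dilworth's theorem would split the rounds into $\alpha(N)$ chains, and one learner per chain would suffice. Theorem 2 shows that the resulting rate is unattainable without that knowledge.

**Techniques.** The causal order is due to Lamport (1978), and intersecting majorities are a classical device in distributed systems (Thomas, 1979). Recursions on width appear in online chain partitioning (Kierstead, 1981; Bosek and Krawczyk, 2015), where a central algorithm sees every element presented so far. We use the correspondence between regret and betting (Orabona and Pál, 2016; Rakhlin and Sridharan, 2017), and the idea of adding a strategy that risks almost nothing to another one (Cutkosky, 2019). Lemma 4 is in the spirit of the capital insurance of Dawid et al. (2011). Our choice of action distribution is an approachability step (Blackwell, 1956). The estimates use implicit exploration (Kocák et al., 2014) and an optimistic bonus (Auer et al., 2002). We select independent sets by random priorities, as in Luby (1986).

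## 3 Notation and setting

Logarithms are in base two. Graphs are undirected and have a loop at every vertex. We write $\mathcal N_G(v)$ for the neighborhood of $v$, which contains $v$. We write $\alpha(G)$ for the independence number and $G[S]$ for the subgraph induced by $S$. In the strong product $G\boxtimes G'$, the neighborhood of $(v,v')$ is $\mathcal N_G(v)\times\mathcal N_{G'}(v')$.

An instance consists of:

1. a **network** $N$ on a finite set of agents;
2. a **feedback graph** $F$ on a finite set $K$ of actions;
3. **active sets** $\mathcal A_1,\dots,\mathcal A_T$ of agents, possibly empty;
4. **losses** $\ell_1,\dots,\ell_T\colon K\to[0,1]$.

An oblivious adversary chooses the active sets and the losses. The protocol is the following.

> At each step $t$, every agent $v\in\mathcal A_t$:
> 1. plays an action $I_t(v)$ and pays $\ell_t(I_t(v))$;
> 2. observes $\ell_t(i)$ for all $i\in\mathcal N_F(I_t(v))$;
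> 3. broadcasts a first message to its neighbors and reads the first messages of its active neighbors;
> 4. broadcasts a second message to its neighbors.
>
> Inactive agents store the messages they receive and send nothing.

If at most one agent is active per step, the two messages can be merged. The network regret is

$$
R_T=\max_{i\in K}\ \mathbb E\sum_{t=1}^T\sum_{v\in\mathcal A_t}\big(\ell_t(I_t(v))-\ell_t(i)\big).
$$

**Assumption 1.** The agents have distinct identifiers. They know $F$ and two integers $w\ge\alpha(N)$ and $\Lambda\ge2$, where

$$
\Lambda\ge\sum_{t=1}^T|\mathcal A_t|\Big(\alpha\big(N[\mathcal A_t]\boxtimes F\big)+|\mathcal A_t|\Big).
$$

With one activation per step, one can take $\Lambda=(\alpha(F)+1)T$. With at most $Q$, one can take $\Lambda=TQ\big(\min\{\alpha(N\boxtimes F),Q\alpha(F)\}+Q\big)$. Our algorithm uses neither a global clock nor shared randomness.

An *event* is a pair $e=(t,v)$ with $v\in\mathcal A_t$. It is labelled by the identifier of $v$ and a local counter. The *causal order* $\prec$ is the transitive closure of the relation that puts $(s,u)$ before $(t,v)$ whenever $s<t$ and $u\in\mathcal N_N(v)$.

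The *width* of a finite poset $P$ is the largest size of an antichain. By Dilworth's theorem (1950), a poset of width at most $w$ can be partitioned into at most $w$ chains. We write $P_e=\{f\in P:f\preceq e\}$. A set $X$ is *convex* if $e\preceq f\preceq e'$ and $e,e'\in X$ imply $f\in X$. Subsets carry the induced order.

## 4 Upper bound

We begin with the betting problem on which the algorithm is built. Let $P$ be a finite poset whose elements have distinct labels and values $r_e\in[-1,1]$. A quantity attached to $e$ is *local* if it depends only on the labelled poset $P_e$ and on the values $r_f$ with $f\prec e$. A *rule* assigns to each $e$ a local bet $x_e\in\mathbb R$. For $X\subseteq P$ let

$$
r(X)=\sum_{e\in X}r_e,\qquad G_x(X)=\sum_{e\in X}x_er_e .
$$

**Lemma 1.** *Let $w,n,J\ge1$ be integers, let $L=\lfloor\log n\rfloor+1$, and let*

$$
\Gamma=130\,w^2J\,(1200\,w^5L^3)^{\log w}.
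$$

*There is a rule $x$ such that, for every poset $P$ of width at most $w$ and size at most $n$, and for all values,*

$$
G_x(P)\ge|r(P)|-\Gamma\sqrt{|P|}\qquad\text{and}\qquad G_x(P)\ge-2^{-J}\,\Gamma\sqrt n .
$$

The proof is in Appendix A. Both inequalities are deterministic, so the poset and its values may depend on the bets.

The second ingredient is Lemma 1 of Cesa-Bianchi et al. (2024), with unit activation probabilities and radius one. It is stated there for positive probabilities and extends to the following form by continuity.

**Lemma 2 (Cesa-Bianchi, Cesari and Della Vecchia).** *Let $H$ be a graph on a set $V$, and let $p_v$ be a distribution on $K$ for each $v\in V$. Then*

$$
\sum_{v\in V}\ \sum_{i:\,p_v(i)>0}\frac{p_v(i)}{1-\prod_{u\in\mathcal N_H(v)}\big(1-\sum_{j\in\mathcal N_F(i)}p_u(j)\big)}\le2\big(\alpha(H\boxtimes F)+|V|\big).
$$

Let $M=\sqrt\Lambda$ and $\mathcal S=\{\pm2^j:0\le j\le\lceil\log 3M\rceil\}$. We use the rule of Lemma 1 with $n=\Lambda$ and $J=\lceil\log(|K||\mathcal S|M)\rceil$.

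Each event $e$ produces a *record* $r^{i,a}_e\in\{-1,0,1\}$ for every $i\in K$ and $a\in\mathcal S$. Let $P^{i,a}$ be the set of events with $r^{i,a}_e\ne0$, under the causal order.

> **Algorithm 1: QUORUM** (run by agent $v$ at the event $e=(t,v)$)
>
> 1. For all $i\in K$ and $a\in\mathcal S$, let $\phi_{e,i}(a)$ be the bet that the rule would place on $e$ if $e$ belonged to $P^{i,a}$, with values $r^{i,a}$. Set $\phi_{e,i}(0)=0$.
> 2. For each $i$, let $\mu_{e,i}$ maximize $\langle\mu,\phi_{e,i}\rangle$ over distributions $\mu$ on $\mathcal S\cup\{0\}$ with nonpositive mean. Linear programming duality gives $\lambda_e(i)\ge0$ with
> $$\phi_{e,i}(a)\le\langle\mu_{e,i},\phi_{e,i}\rangle+\lambda_e(i)\,a\qquad\text{for all }a\in\mathcal S\cup\{0\}.\tag{2}$$
> 3. Play $I_t(v)\sim p_e$, where $p_e\propto\lambda_e$. If $\lambda_e=0$, let $p_e$ be uniform.
> 4. Broadcast $p_e$, the observed losses, and an independent uniform priority in $[0,1]$. Call $e$ *selected* if $v$ has the highest priority in $\mathcal N_N(v)\cap\mathcal A_t$.
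> 5. If $e$ is selected, then for each $i$ compute $d_e\rho_e(i)$ from (3) below. Round it at random and without bias to one of the two surrounding points of $\mathcal S\cup\{0\}$, obtaining $o_e(i)$. Independently, draw $o'_e(i)\sim\mu_{e,i}$. If $e$ is not selected, set $o_e(i)=o'_e(i)=0$.
> 6. Set $r^{i,a}_e=\mathbb I\{o_e(i)=a\}-\mathbb I\{o'_e(i)=a\}$. Broadcast the events $f\preceq e$, their order and their records.

In step 5, $d_e=|\mathcal N_N(v)\cap\mathcal A_t|$. Let $\gamma_e=d_e/M$, and let $O_e(i)$ indicate that some active agent in $\mathcal N_N(v)$ observed $\ell_t(i)$. Define

$$
\begin{aligned}
b_e(i)&=1-\prod_{u\in\mathcal N_N(v)\cap\mathcal A_t}\Big(1-\sum_{j\in\mathcal N_F(i)}p_{(t,u)}(j)\Big),\\
\beta_e(i)&=\frac{\gamma_e}{b_e(i)+\gamma_e},\qquad \bar\beta_e=\langle p_e,\beta_e\rangle,\\
\rho_e(i)&=\ell_t(I_t(v))-2\bar\beta_e+\beta_e(i)-\frac{\ell_t(i)\,O_e(i)}{b_e(i)+\gamma_e}.
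\end{aligned}\tag{3}
$$

These quantities are computable from the first messages. The first three terms of $\rho_e(i)$ sum to a number in $[-2,2]$. Since $d_e\le M$, we get $|d_e\rho_e(i)|\le2d_e+M\le3M$, so the rounding is well defined. By induction, step 6 provides each event with its whole causal past, which is all that step 1 needs.

**Theorem 1.** *There is a universal constant $c$ such that, under Assumption 1, QUORUM satisfies*

$$
R_T\le(2w\log\Lambda)^{c\log 2w}\,\log^2(2|K|)\,\sqrt\Lambda .
$$

*Proof.* Two adjacent agents are almost surely not both selected at the same step. Selected events at equal or adjacent agents are therefore comparable. Every $P^{i,a}$ consists of selected events, so its width is at most $\alpha(N)\le w$. Its size is at most $\Lambda$, and Lemma 1 applies to it.

Let $\mathbb E_t$ condition on all steps before $t$. For $e=(t,v)$, this fixes $\phi_{e,i}$, $\mu_{e,i}$, $\lambda_e$, $p_e$ and $b_e$. Since $\mathbb E_tO_e(i)=b_e(i)$,

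$$
\mathbb E_t\rho_e(i)=\langle p_e,\ell_t\rangle-\ell_t(i)+(1+\ell_t(i))\beta_e(i)-2\bar\beta_e .
$$

Consequently,

$$
\sum_ip_e(i)\,\mathbb E_t\rho_e(i)\le0,\qquad
\langle p_e,\ell_t\rangle-\ell_t(i)\le\mathbb E_t\rho_e(i)-\beta_e(i)+2\bar\beta_e. \tag{4}
$$

The event $e$ is selected with probability $1/d_e$, independently of the actions. Rounding a number $y$ gives a number whose square is at most $1+4y^2$. Also, $\mathbb E_t\rho_e(i)^2\le8+2/(b_e(i)+\gamma_e)$. Hence

$$
\mathbb E_to_e(i)=\mathbb E_t\rho_e(i),\qquad \mathbb E_to'_e(i)\le0,\qquad \mathbb E_to_e(i)^2\le33d_e+8M\beta_e(i). \tag{5}
$$

We first show that no copy of the rule gains much. Let $G^{i,a}$ be its total gain on $P^{i,a}$. The contribution of $e$ to $\sum_aG^{i,a}$ is $\phi_{e,i}(o_e(i))-\phi_{e,i}(o'_e(i))$. By (2) and (5), its conditional mean is at most $\lambda_e(i)\,\mathbb E_t\rho_e(i)$. Summing over $i$ and $e$ and using (4) gives

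$$
\sum_{i,a}\mathbb E\,G^{i,a}\le0.
$$

Each term is at least $-2^{-J}\Gamma M$ by Lemma 1. The choice of $J$ therefore yields $\mathbb E\,G^{i,a}\le\Gamma$ for all $i$ and $a$.

Now fix $i$. Let $n_a=\mathbb E|\{e:o_e(i)=a\}|$ and $\Delta_a=\mathbb E\sum_er^{i,a}_e$, so that $\mathbb E|P^{i,a}|\le2n_a+|\Delta_a|$. Lemma 1 and Jensen's inequality give

$$
|\Delta_a|\le\Gamma+\Gamma\sqrt{2n_a+|\Delta_a|},\qquad\text{and hence}\qquad|\Delta_a|\le2\Gamma^2+3\Gamma\sqrt{n_a}.
$$

Let $\mathcal B=\mathbb E\sum_e\beta_e(i)$. Since $\sum_ed_e\le M^2$, (5) gives $\sum_aa^2n_a\le33M^2+8M\mathcal B$. Moreover, $\sum_a|a|\le24M$. By (5) and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\mathbb E\sum_e\rho_e(i)\le\sum_aa\Delta_a
&\le48\Gamma^2M+3\Gamma\sqrt{|\mathcal S|\,(33M^2+8M\mathcal B)}\\
&\le48\Gamma^2M+18\Gamma\sqrt{|\mathcal S|}\,M+18\Gamma^2|\mathcal S|M+\mathcal B .
\end{aligned}\tag{6}
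$$

It remains to bound the cost of the bonuses. Applying Lemma 2 to $N[\mathcal A_t]$ at each step,

$$
\sum_e\bar\beta_e\le\sum_t\frac{|\mathcal A_t|}{M}\cdot2\Big(\alpha\big(N[\mathcal A_t]\boxtimes F\big)+|\mathcal A_t|\Big)\le2M. \tag{7}
$$

Sum the second inequality in (4) over all events and substitute (6) and (7). The term $\mathcal B$ cancels, leaving $R_T\le88\,\Gamma^2|\mathcal S|M$. The values of $\Gamma$, $J$ and $|\mathcal S|$ give the claim. ∎

The proof of Lemma 1 is constructive. It needs only widths of posets and down-sets of maximum or minimum weight, which are matching and minimum-cut problems. Each activation thus takes a number of arithmetic operations polynomial in $\Lambda$ and $|K|$.

## 5 Lower bound

We now show that the factor $\sqrt{\alpha(N)}$ of the stochastic case is unattainable, even with full information and a known network.

**Theorem 2.** *For every $w\ge2$ there is a network $N$ with $w\le\alpha(N)\le2w-1$ for which the following holds, with two actions and expert feedback. For all sufficiently large $n$, every algorithm has*

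$$
R_T\ge\frac{\alpha(N)\sqrt n}{16}
$$

*on some instance with at most one active agent per step and at most $n$ activations in total. The algorithm may know $N$ and $n$, and may use a global clock, shared randomness and messages of any length.*

The instance contains empty steps, which serve only to make a global clock uninformative. If the agents have no such clock, these steps can be deleted, and then $T\le n$.

*Proof.* The agents form $w$ complete $w$-ary trees of depth $w-1$. An agent is a pair $(k,u)$, where $k\in[w]$ and $u$ is a word over $[w]$ of length at most $w-1$. Distinct agents $(k,u)$ and $(k',u')$ are adjacent in $N$ except in two cases:

- $k=k'$, and $u,u'$ are siblings;
- $k\ne k'$, and one of $u,u'$ is a prefix of the other, possibly equal to it.

The roots form an independent set of size $w$. Any independent set meets each tree in a set of siblings. A word that is prefix-comparable with two distinct siblings is shorter than both, so at most one tree contributes more than one agent. Hence $\alpha(N)\le2w-1$.

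Each activation carries a sign $g\in\{\pm1\}$, and the losses at that step are $(1-g)/2$ and $(1+g)/2$. An *episode* reserves one step for every agent, in order of increasing depth. To generate it, draw independently and uniformly a sign $\xi$, a tree $k$, and a word $u$ of length $w-1$. Independently, draw a type $j\in\{0,\dots,w-1\}$ with probability $\pi_j/Z$, where

$$
\pi_0=1,\qquad \pi_j=(1+1/w)^{w-1-j}\quad(j\ge1),\qquad Z=\sum_j\pi_j .
$$

- In type $0$, the path from the root to $u$ is activated in *every* tree, with sign $\xi$.
- In type $j\ge1$, only tree $k$ is used. The agents of depths $0,\dots,j-1$ on the path to $u$ are activated with sign $\xi$. All $w$ children of the last of them are then activated with sign $-\xi$.

The instance is a sequence of independent episodes. Condition on the algorithm's randomness and on the earlier episodes. Within an episode, the only earlier active neighbors of an active agent are its ancestors in its own tree, and they all have sign $\xi$. The action of a given agent is therefore a function of $\xi$ alone, and the action of a root is constant.

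A root has a uniformly random sign. Now fix $\xi$ and an agent of depth $j\ge1$. It is active with sign $\xi$ with probability

$$
\frac{w^{-j}}Z\Big(1+\frac1w\sum_{j'>j}\pi_{j'}\Big)=\frac{w^{-j}\pi_j}Z .
$$

It is active with sign $-\xi$ with probability $\frac{\pi_j}Z\cdot\frac1w\cdot w^{-(j-1)}$, which is the same number. So the expected total loss of the algorithm is half the expected number of activations. Its regret, averaged over instances, equals $\frac12\mathbb E|\sum g|$, where the sum runs over all activations.

Let $Y$ be the sum of the signs in one episode and $\nu$ its number of activations. We have $\mathbb EY=0$ by symmetry. Type $0$ gives $\mathbb EY^2\ge w^4/Z$. Every other type has at most $2w$ activations, and $\sum_{j\ge1}\pi_j\le1.75w$. Hence $\mathbb E\nu\le4.5w^2/Z$.

Take $m=\lfloor n/(2\mathbb E\nu)\rfloor$ episodes. By the central limit theorem and uniform integrability, the average regret is

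$$
(1+o(1))\,\frac12\sqrt{\frac{2m\,\mathbb EY^2}{\pi}}\ \ge\ (1+o(1))\,\frac{w\sqrt n}{2\sqrt{4.5\pi}} .
$$

By Hoeffding's inequality, instances with more than $n$ activations have exponentially small probability. Discarding them changes the average by $o(1)$. Since $2\sqrt{4.5\pi}<8$, some remaining instance has regret at least $w\sqrt n/8\ge\alpha(N)\sqrt n/16$. ∎

## 6 Conclusions

When active agents forward their records, a bound on the independence number can replace both stochastic activations and knowledge of the topology. The strong product continues to bound the cost of partial feedback. The unknown causal order adds a separate cost, which by Theorem 2 exceeds that of a known order.

Three questions remain. The first is the exact dependence on $\alpha(N)$, which we conjecture to be polynomial. The second is whether short messages suffice, since ours contain the sender's whole causal past. The third is whether an algorithm can adapt to an unknown $\alpha(N)$.

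## A Proof of Lemma 1

For $B\ge1$, call a rule $x$ *$B$-good on $P$* if $G_x(X)\ge|r(X)|-B$ for all values and all convex $X\subseteq P$. We construct good rules by induction on the width.

### A.1 Two operations on rules

Suppose that $P$ has width at most $w$. Let $X$ be convex, with maximal elements $e_1,\dots,e_q$, where $q\le w$. The sets

$$
X_k=(X\cap P_{e_k})\setminus\bigcup_{k'<k}P_{e_{k'}} \tag{8}
$$

partition $X$. Each $X_k$ is convex and has maximum $e_k$.

**Lemma 3.** *If $P$ has width at most $w$ and a rule is $B$-good on $P_e$ for every $e\in P$, then it is $wB$-good on $P$.*

*Proof.* By locality, the bets on $P_e$ are the same whether the rule is run on $P_e$ or on $P$. Sum the guarantee over the pieces (8). ∎

The next lemma makes the total loss of a good rule negligible.

**Lemma 4.** *For every rule $x$, every $B\ge1$ and every integer $J\ge1$, there is a rule $x'$ with the following property. If $P$ has width at most $w$ and $x$ is $B$-good on $P$, then $x'$ is $13wJB$-good on $P$ and $G_{x'}(P)\ge-2^{-J}B$.*

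*Proof.* Let $U_0=P$. For $j<J$, let $U_{j+1}$ consist of those $e\in U_j$ for which some down-set $D$ of $U_j$, lying strictly below $e$, has $|r(D)|\ge5B$. These are nested up-sets, and membership in them is local. The sets $Z_j=U_j\setminus U_{j+1}$ for $j<J$, and $Z_J=U_J$, are convex. Define $x'_e=2^{j-J}x_e$ for $e\in Z_j$.

Suppose that $U_{j+1}\neq\varnothing$. The witness $D$ of a minimal element of $U_{j+1}$ is contained in $Z_j$. Both $D$ and $Z_j\setminus D$ are convex, so

$$
G_x(Z_j)\ge(5B-B)-B=3B.
$$

Let $j^*$ be the last index with $U_{j^*}\ne\varnothing$. If $j^*=0$, then $G_{x'}(P)\ge-2^{-J}B$. Otherwise,

$$
G_{x'}(P)\ge2^{j^*-1-J}\cdot3B-2^{j^*-J}B>0.
$$

Next let $j<J$, and let $X\subseteq Z_j$ be convex, with pieces (8). The set $X_k\setminus\{e_k\}$ is convex. It is therefore the difference of two nested down-sets of $U_j$, both strictly below $e_k$. Since $e_k\notin U_{j+1}$, we get $|r(X_k)|\le10B+1$. Thus $|r(X)|\le11wB$.

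Finally, the multipliers $2^{j-J}$ sum to less than $2$. For any convex $X\subseteq P$ this gives

$$
G_{x'}(X)\ge|r(X\cap Z_J)|-2B\ge|r(X)|-11wJB-2B. \qquad\blacksquare
$$

### A.2 Decomposing the order

**Lemma 5.** *Let $w\ge2$, and let $P$ have width at most $w$ and size less than $2^L$. One can locally assign to each element a class in $[L]$ and a positive integer level, so that every class $\mathcal C$ has the following properties.*

1. *If $f\preceq e$ belong to $\mathcal C$ and have the same level, then the interval $[f,e]$ of $P$ has width at most $\lfloor w/2\rfloor$.*
2. *Call a level $k'<k$ "pending at $k$" if some element of $\mathcal C$ of level $k'$ is not below all elements of $\mathcal C$ of level at least $k$. For every $k$, at most $4w^2$ levels are pending at $k$.*

*Proof.* A *quorum* is an antichain with more than $w/2$ elements. Write $f\ll e$ if $[f,e]$ contains a quorum. This relation is irreflexive because $w\ge2$. Also, $f'\preceq f\ll e\preceq e'$ implies $f'\ll e'$. Two quorums either intersect or have more than $w$ elements in total, so some element of one is comparable with some element of the other. It follows that

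$$
f\ll e\ \text{ and }\ f'\ll e'\quad\Longrightarrow\quad f\preceq e'\ \text{ or }\ f'\preceq e. \tag{9}
$$

Let $\mathrm{Op}(e)=\{f\preceq e:f\not\ll e\}$ and $S_1=P$. For $e\in S_j$, let $h_j(e)$ be the largest number of elements in a $\ll$-chain of $S_j$ ending at $e$. The function $h_j$ is nondecreasing along $\preceq$. Let $S_{j+1}$ consist of those $e\in S_j$ for which $h_j$ takes more than $3w$ values on $\mathrm{Op}(e)\cap S_j$. Class $j$ is $S_j\setminus S_{j+1}$, with levels given by $h_j$. All these definitions are local. Property 1 holds because $f\ll e$ forces $h_j(f)<h_j(e)$.

*Number of classes.* Let $H_j=\max h_j$, and take a chain $e_1\ll\dots\ll e_q$ in $S_{j+1}$. Partition $P$ into $w$ chains, some possibly empty, and fix one of them.

Suppose that $f\in\mathrm{Op}(e_s)$ and $f'\in\mathrm{Op}(e_{s'})$ lie on this chain, with $s<s'$. Then $f\prec f'$, since otherwise $f'\preceq e_s\ll e_{s'}$. So the sets $\mathrm{Op}(e_s)\cap S_j$ appear in order along the chain. If the $s$-th of them shows $\nu_s$ values of $h_j$ on the chain, monotonicity gives $\sum_s(\nu_s-1)\le H_j-1$.

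Summing over the $w$ chains gives $q(3w+1-w)\le w(H_j-1)$. Hence $H_{j+1}<H_j/2$. Since $H_1<2^L$, the set $S_{L+1}$ is empty.

*Property 2.* Work in class $j$. Let $f$ have level at most $k-2$, and suppose that $f\not\preceq e'$ for some $e'$ of level at least $k$. There is $f'\in S_j$ with $f'\ll e'$ and $h_j(f')\ge k-1$. By (9), $f\ll e$ implies $f'\preceq e$. Therefore no $e\in S_j$ with $h_j(e)\le k-2$ satisfies $f\ll e$.

Choose one such $f$ from each pending level that is at most $k-2$. If there were more than $3w^2$ of them, more than $3w$ would form a chain. They would all lie in $\mathrm{Op}(e)$, where $e$ is the top of that chain. This contradicts $e\notin S_{j+1}$. Counting level $k-1$ as well, at most $3w^2+1$ levels are pending. ∎

### A.3 The induction

**Lemma 6.** *Fix $L$. Let $\kappa_1=2$ and $\kappa_w=1200\,w^5L^3\kappa_{\lfloor w/2\rfloor}$ for $w\ge2$. For all $w\ge1$ and $1\le n<2^L$, there is a rule that is $\kappa_w\sqrt n$-good on every poset of width at most $w$ and size at most $n$.*

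*Proof.* Let $\Pi$ be the projection onto $[-1,1]$. We use the standard bound for projected gradient steps (Zinkevich, 2003). If $\theta_1=0$ and $\theta_{k+1}=\Pi(\theta_k+\eta g_k)$, then for every interval $I$ of indices and every $\theta^*\in[-1,1]$,

$$
\sum_{k\in I}(\theta^*-\theta_k)g_k\le\frac2\eta+\frac\eta2\sum_{k\in I}g_k^2. \tag{10}
$$

For $w=1$ the poset is a chain, and (10) with $\eta=2/\sqrt n$ proves the claim.

Now let $w\ge2$. Put $\kappa'=\kappa_{\lfloor w/2\rfloor}$ and $d=4w^2$, and apply Lemma 5.

*Blocks.* Consider the elements $f\preceq e$ with the same class and level as $e$. The *root* of $e$ is the one with the smallest label among the minimal elements of this set. A *cell* is the set of all elements with a given root. The roots of one level of one class form an antichain, so that level contains at most $w$ cells.

The *scale* of $e$ is $\sigma=\lfloor\log s\rfloor$, where $s$ counts the elements $f\preceq e$ in its cell. A *block* is a nonempty set consisting of all elements of a given cell and scale. A *family* is the collection of all blocks of a given class and scale. These notions are local, and there are at most $L^2$ families.

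Fix a family, of class $\mathcal C$ and scale $\sigma$. It has at most $w$ blocks per level. Its blocks lie in distinct cells, each with at least $2^\sigma$ elements. So it has at most $m=n/2^\sigma$ blocks, where $m\ge1$.

*Bets within a block.* Let $c$ be a block and $e\in c$. The set $\{f\in c:f\preceq e\}$ has at most $\min\{n,2^{\sigma+1}\}$ elements. It lies between the root and $e$, so its width is at most $\lfloor w/2\rfloor$. The induction hypothesis and Lemma 3 give a rule that is $B$-good on $c$, with $B=w\kappa'2^{(\sigma+1)/2}$. Lemma 4 with $J=L$ turns it into a rule $u$ that is $\tau$-good on $c$, where

$$
\tau=13wLB\qquad\text{and}\qquad G_u(c)\ge-\tau/n .
$$

*Bets across blocks.* Let $z_c=\Pi(r(c)/\tau)$. Let $g_k$ be the sum of $z_c$ over the blocks of the family at level $k$. Define $\theta_k$ as in (10), with $\eta=m^{-1/2}$.

These iterates are not local. For a block $c$ at level $k$, let $y_c$ be the value of $\theta_k$ obtained by running the same recursion on only the elements strictly below the root of $c$. This number is local for every element of $c$. The inputs of the two recursions differ only at the levels pending at $k$, and by at most $2w$ at each. Since $\Pi$ is nonexpansive,

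$$
|y_c-\theta_k|\le2wd\eta. \tag{11}
$$

Our rule bets $x_e=y_c+2u_e$ for $e\in c$.

*Gain on one block.* Let $\varepsilon_c=\max\{|r(c)|-\tau,0\}=|r(c)-\tau z_c|$. Then $y_cr(c)\ge\tau y_cz_c-\varepsilon_c$ and $G_u(c)\ge\varepsilon_c-\tau/n$. Therefore

$$
G_x(c)\ge\tau y_cz_c+\varepsilon_c-2\tau/n. \tag{12}
$$

For any convex $X\subseteq P$, the set $X\cap c$ is convex in $c$. Since $|y_c|\le1$,

$$
G_x(X\cap c)\ge|r(X\cap c)|-2\tau. \tag{13}
$$

*A convex set is almost an interval of levels.* Fix a convex $X$ that meets $\mathcal C$. Let $k_1$ be the least $k\ge1$ such that some element of $X\cap\mathcal C$ is below all elements of $\mathcal C$ of level at least $k$. Let $k_2$ be the largest level in $X\cap\mathcal C$, and let $I=\{k:k_1\le k<k_2\}$, which may be empty.

Call a level *exceptional* if it equals $k_1-1$ or $k_2$, or is pending at one of these two. There are at most $2d+2\le3d$ exceptional levels. Consider any other level $k$ of $\mathcal C$.

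- If $k\in I$, each of its elements lies above one element of $X$ and below another. The level is then contained in $X$.
- If $k>k_2$, the level is disjoint from $X$.
- If $k<k_1-1$, the level is not pending at $k_1-1$. It is disjoint from $X$ by the minimality of $k_1$.

Let $\mathcal F$ be the set of blocks of the family at non-exceptional levels of $I$. Within the family, $X$ consists of the blocks in $\mathcal F$ and of parts of at most $3wd$ exceptional blocks.

*Gain on one family.* Apply (10) on $I$, using $\sum_kg_k^2\le wm$. Replacing $\theta_k$ by $y_c$ costs at most $2wd\sqrt m$, by (11). Deleting the exceptional blocks costs at most $2$ each. For $\theta^*=\pm1$ we obtain

$$
\sum_{c\in\mathcal F}(\theta^*-y_c)z_c\le\Big(2+\frac w2+2wd\Big)\sqrt m+6wd\le9wd\sqrt m .
$$

Together with (12) and the triangle inequality, this gives

$$
\sum_{c\in\mathcal F}G_x(c)\ge\Big|\sum_{c\in\mathcal F}r(c)\Big|-9wd\,\tau\sqrt m-2\tau .
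$$

Now add (13) for the exceptional blocks. If $X'$ denotes the part of $X$ that lies in the family, then

$$
G_x(X')\ge|r(X')|-16wd\,\tau\sqrt m\ge|r(X')|-1200\,w^5L\,\kappa'\sqrt n ,
$$

where we used $\tau\sqrt m=13w^2L\kappa'\sqrt{2n}$. Summing over the at most $L^2$ families completes the induction. ∎

*Proof of Lemma 1.* Group the elements of $P$ by the local quantity $\sigma=\lfloor\log|P_e|\rfloor$. Within group $\sigma$, at most $\min\{n,2^{\sigma+1}\}$ elements lie below any given element. Lemmas 6 and 3 give a rule that is $B_\sigma$-good on this group, with $B_\sigma=w\kappa_w2^{(\sigma+1)/2}$. Apply Lemma 4 to each group, with the given $J$.

A nonempty group has $2^\sigma\le|P|$, so the $B_\sigma$ of the nonempty groups sum to at most $5w\kappa_w\sqrt{|P|}$. Adding the guarantees of the groups,

$$
G_x(P)\ge|r(P)|-65w^2J\kappa_w\sqrt{|P|},\qquad G_x(P)\ge-2^{-J}\cdot5w\kappa_w\sqrt n .
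$$

Since $\kappa_w\le2(1200w^5L^3)^{\log w}$, the lemma follows. ∎
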